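\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Att}{\mathrm{Att}_\alpha}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\E}{\mathbb{E}}

\title{One Sparse Attention Head Is Worth\\ Unboundedly Many Softmax Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsemax and $\alpha$-entmax replace the exponential in softmax by a truncated power, whose normalizing threshold has to be solved for. They are usually adopted because they produce exact zeros. We show that the threshold is also a source of computational power.

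For every $\alpha>1$, a single $\alpha$-entmax attention head over $n$ tokens cannot be approximated to accuracy $1/n$ by any causal softmax transformer of constant depth and size $n^{o(1)}$. The result is unconditional and allows randomness and arbitrary feed-forward maps. In the other direction, two entmax layers simulate a log-precision softmax layer while keeping the size $n^{o(1)}$. We also determine the rate of exchange. For $1<\alpha<2$ and large enough polylogarithmic size, the number of softmax layers needed for one entmax head is $(1+o(1))\log\log n/\log\frac1{\alpha-1}$. For $\alpha\ge2$ it is at least a constant times $(\log n/\log\log n)^{1/3}$. Finally, we find, for every $\alpha>1$, the order of the number of passes needed to evaluate an entmax head in small memory. It has three regimes, with a transition exactly at sparsemax.
\end{abstract}

\section{Introduction}

The partition function of an exponential family is a sum of contributions from the parts of its domain. In softmax attention, a stretch of the input therefore affects the output through two quantities only: a partial normalizer and a partial average. This is why softmax attention can be evaluated in one pass with little memory \citep{milakov,dao}.

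Sparse alternatives to softmax lack this property. They include \textbf{sparsemax} \citep{sparsemax} and {\boldmath$\alpha$}\textbf{-entmax} \citep{peters,blondel}, which \citet{martins} extended to arbitrary measure spaces and connected to deformed exponential families. Here the normalizer is a threshold that solves a nonlinear equation, and implementations find it by sorting or by repeated passes over the scores \citep{peters,adasplash}. The case for paying this price has rested on interpretability \citep{correia,martins} and on better behavior over long contexts \citep{vasylenko}.

Two basic questions remain. Is the extra work unavoidable? And can a network with sparse attention compute anything that a slightly larger softmax network cannot?

\paragraph{This paper.}
The answer to both questions is yes, for one reason: \textbf{the entmax threshold can carry out a long sequential computation}. We arrange the scores so that solving for the threshold follows a chain of pointers down a tree. A causal softmax transformer needs one layer per pointer, and a small-memory algorithm needs one pass per pointer. The length of the chain is limited by the accuracy and by the smoothness of the truncated power. We give algorithms that reach the same limit (Theorem~\ref{thm:main}), except for a polynomial gap in the number of layers when $\alpha\ge2$. Since entmax layers can also simulate softmax layers, sparse attention is strictly more expressive in small causal transformers of bounded depth (Corollary~\ref{cor:strict}).

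\paragraph{Previous papers.}
We take the definition of entmax attention from \citet{peters} and \citet{martins}. To show that pointers are hard for deep networks, we adapt the method of \citet{cpw}. Encoding pointers in a numerical search problem is an idea from streaming lower bounds for selection and linear programming \citep{chan,guha,ccm}. The new steps are the encoding by entmax thresholds, its dependence on $\alpha$, and the two simulations. All results are proved in full.

\paragraph{Notation.}
We write $[a]_+=\max\{a,0\}$ and $[m]=\{1,\dots,m\}$. Throughout, $\alpha>1$ is fixed and
\[
s:=\frac1{\alpha-1},\qquad s_-:=\min\{s,1\},\qquad s_+:=\max\{s,1\},\qquad \kappa_L:=\sum_{j=0}^L s_+^{\,j}.
\]
Thus $\kappa_L=\Theta(s^L)$ if $\alpha<2$, and $\kappa_L=L+1$ if $\alpha\ge2$. Positive constants $c,C$ and those in $O(\cdot)$ depend only on $\alpha$ unless stated otherwise, and may change from line to line. We write $\TV$ for total variation distance and $I$ for mutual information in nats.

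\paragraph{Table of contents.}
Proofs not given in the main text are in the appendix.
\begin{itemize}\setlength\itemsep{0pt}
\item[\S\ref{sec:model}] Entmax Attention and Causal Networks
\item[\S\ref{sec:main}] The Depth of Sparse Attention
\item[\S\ref{sec:lower}] Thresholds Follow Pointers
\item[\S\ref{sec:upper}] Simulating Entmax with Softmax
\item[\S\ref{sec:converse}] Simulating Softmax with Entmax
\item[\S\ref{sec:related}] Related Work
\end{itemize}

\section{Entmax Attention and Causal Networks}\label{sec:model}

\subsection{Entmax attention}

The $\alpha$-entmax transformation is the prediction map regularized by the Tsallis $\alpha$-negentropy. It sends scores $f_j$ to the probabilities $[f_j/s-\tau]_+^s$, where $\tau$ makes them sum to one. Sparsemax is the case $\alpha=2$, and softmax is the limit $\alpha\to1$. We study one head with logarithmic dimension and precision.

\begin{definition}[Entmax attention problem]\label{def:att}
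Let $d=\lceil\log_2n\rceil$. The input consists of $n$ tokens $(q_j,k_j,v_j)$, with $q_j,k_j\in[-2^d,2^d]^d$ and $v_j\in[-1,1]$, whose entries are multiples of $2^{-d}$. With the rescaled scores $x_j:=q_n^\top k_j/s$, put
\[
G(\tau):=\sum_j[x_j-\tau]_+^s,\qquad F(\tau):=\sum_j[x_j-\tau]_+^s\,v_j .
\]
The output is $\Att:=F(\tau^\star)$, where $\tau^\star$ is the unique solution of $G(\tau)=1$.
\end{definition}

This is also continuous entmax attention on $[0,n]$ with scoring and value functions that are constant on unit cells. Our lower bounds therefore apply to that mechanism as well.

All terms of $G$ move in the same direction when $\tau$ changes, and $|v_j|\le1$. Hence
\begin{equation}\label{eq:residual}
|F(\tau)-\Att|\le|G(\tau)-1|\qquad\text{for every }\tau .
\end{equation}

\subsection{Transformers and passes}

\begin{definition}[Causal transformer]\label{def:transformer}
Each position $i\in[n]$ has a state $h_i$, initially its index and its token. Position $0$ holds a start symbol with a fixed state. Each of the $L$ layers has $H$ heads. A head consists of maps $\mathsf q,\mathsf k$ from states to $[-2^p,2^p]^D$ and a map $\mathsf v$ from states to $[-1,1]^D$. At position $i$ it returns
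\[
\sum_{j=0}^i\rho\bigl(\mathsf q(h_i)^\top\mathsf k(h_0),\dots,\mathsf q(h_i)^\top\mathsf k(h_i)\bigr)_j\,\mathsf v(h_j),
\]
with a rounding error of at most $2^{-p}$ in each coordinate. Here $\rho$ is softmax or $\alpha$-entmax, and $p\ge\log_2(nD)$ is the \emph{precision}. The new state is an arbitrary function of the old state and the $H$ results. The output is a function of the final state of position $n$. The \emph{size} is $HDp$.
\end{definition}

This is the usual measure of size \citep{sanford,cpw}. The maps may be drawn at random. A transformer \emph{computes} a function within $\varepsilon$ if, for each input, with probability at least $2/3$ its output is within $\varepsilon$ of the function for all choices of rounding errors. Networks in exact arithmetic with $2^p$-Lipschitz maps are covered after multiplying $p$ by $O(L)$, since each layer amplifies errors by $2^{O(p)}$.

An \emph{$L$-pass algorithm with $B$ bits} reads the tokens from left to right $L$ times and keeps $B$ bits between consecutive tokens. It has free access to $q_n$, to the current position and pass number, and to random bits. It too must succeed with probability $2/3$ on each input.

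Our lower bounds use only the following property of softmax layers.

\begin{definition}[Network with summaries]\label{def:summary}
A layer has \emph{$B$-bit summaries} if, for all positions $j<i$, the new state of position $i$ is a function of the old states $h_{j+1},\dots,h_i$ and of a $B$-bit function of $(h_0,\dots,h_j;h_i)$. We call the latter the summary for position $i$ at the cut $j$.
\end{definition}

\begin{proposition}[Softmax has short summaries]\label{prop:summary}
For a softmax transformer of size $B$, the rounding errors can be chosen so that every layer has $O(B)$-bit summaries, computed by one left-to-right scan for each position.
\end{proposition}

Recurrent layers with $B$ bits of state also have $B$-bit summaries, so hybrid architectures are included.

\section{The Depth of Sparse Attention}\label{sec:main}

We can now state the main result. It follows from Propositions~\ref{prop:summary}, \ref{prop:lower} and \ref{prop:upper}.

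\begin{theorem}[Layers and passes needed for one entmax head]\label{thm:main}
Let $1/n\le\varepsilon\le1/2$ and $B\ge\log^9n$, and put
\[
T:=\frac{\log(1/\varepsilon)}{\log B}.
\]
Consider the least depth of a causal softmax transformer of size at most $B$, and the least number of passes of an algorithm with $B$ bits, that compute $\Att$ within $\varepsilon$. As $T\to\infty$, these are as follows.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
 & Softmax layers & Passes\\
\midrule
$1<\alpha<2$ & $\log_sT+O(\log\log T)$ & $\log_sT+O(\log\log T)$\\
$\alpha=2$ & $\Omega(T^{1/3})$ and $O(T^{1/2})$ & $\Theta(T^{1/2})$\\
$\alpha>2$ & $\Omega(T^{1/3})$ and $O(T)$ & $\Theta(T)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\paragraph{Example: biweight, triweight and sparsemax attention.}
Take $\varepsilon=1/n$ and $B$ polylogarithmic, so that $T=\Theta(\log n/\log\log n)$. One head with $\alpha=3/2$ costs $(1+o(1))\log_2\log n$ softmax layers. One head with $\alpha=4/3$ costs $(1+o(1))\log_3\log n$. A sparsemax head needs $\Theta(\sqrt{\log n/\log\log n})$ passes, where a softmax head needs one.

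\medskip
The simulation in the other direction (Proposition~\ref{prop:converse}) only doubles the depth. This gives a strict comparison, proved in \S\ref{sec:converse}.

\begin{corollary}[Sparse attention is strictly more expressive]\label{cor:strict}
Let $\alpha>1$.
\begin{enumerate}
\item Whatever is computed by causal softmax transformers of bounded depth, precision $O(\log n)$ and size $n^{o(1)}$ is also computed by causal $\alpha$-entmax transformers of bounded depth and size $n^{o(1)}$.
\item One $\alpha$-entmax head of size $O(\log^2n)$ finds the sign of $\Att$ whenever $|\Att|>1/n$. For fixed $L$ and large $n$, a causal softmax transformer of depth $L$ that does so has size at least $n^{c/(L^2\kappa_L)}$.
\end{enumerate}
\end{corollary}

\section{Thresholds Follow Pointers}\label{sec:lower}

\subsection{Encoding a tree in the scores}

\begin{definition}[Tree problem]\label{def:tree}
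For $1\le j\le L+1$, let $U_j=([m]\times[W])^{j-1}$ be the set of nodes at level $j$. An instance consists of pointers $z_j:U_j\to[m]$ for $j\le L$, labels $z_{L+1}:U_{L+1}\to\{\pm1\}$, and a word $w\in[W]^L$. Starting at the root $u_1$, put $u_{j+1}=(u_j,z_j(u_j),w_j)$. The answer is $z_{L+1}(u_{L+1})$.
\end{definition}

For $W=1$ this is an ordinary $m$-ary tree. The next proposition shows that \textbf{one entmax normalization follows all of its pointers}.

\begin{proposition}[Encoding]\label{prop:encoding}
Let $W=1$, $L\ge1$, $m\ge2$ and $M\ge4$. There are a number $g\ge(Mm^L)^{-C\kappa_L}$ and an encoding of instances by $n_0\le5Mm^L$ pairs $(x,v)\in[-1,1]^2$ with the following properties.
\begin{enumerate}
\item Each internal node contributes $M$ pairs, which depend only on the node and its pointer. Each leaf contributes $2M$ pairs, which depend only on the leaf and its label. There is one further pair, the \emph{anchor}, which is fixed.
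\item For every instance there is $\tau\in[0,1]$ such that
\begin{equation}\label{eq:encoding}
|G(\tau)-1|+|F(\tau)-g\cdot\mathrm{answer}|\le Cn_02^{-M}.
\end{equation}
\end{enumerate}
If $\alpha>2$ and the pairs of a node may be repeated a number of times that depends on its level, the same holds with $n_0\le5LMm^L$ and $g\ge(LMm)^{-CL}$.
\end{proposition}

The idea is simplest for sparsemax. Moving two scores by equal amounts in opposite directions adds a constant to $G$ between them and changes nothing outside. Each node owns an interval and uses such a move to send the solution of $G=1$ into the interval of the child it points to. For general $\alpha$, we move $M$ scores while preserving their first $M-1$ power sums.

A score at distance $\gamma$ from the threshold changes $G$ by about $\gamma^s$. If $s>1$, the intervals must therefore shrink like $\gamma\mapsto\gamma^s$, and the accuracy runs out after about $\log_sT$ levels. If $s\le1$, they can shrink geometrically.

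\subsection{Pointers are sequential}

We lay out an instance in blocks of fixed lengths, in the order $L+1,L,\dots,1$, followed by a last token. Block $j$ is a function of $z_j$, and the last token is a function of $w$.

\begin{proposition}[Hardness of the tree problem]\label{prop:tree}
On a uniformly random instance, each of the following finds the answer with probability at most $3/5$:
\begin{enumerate}
\item an $L$-layer network with $B$-bit summaries, if block $j$ has at most $M|U_j|$ tokens for each $j\le L$, $W\ge10^6ML^5B$ and $m\ge W^L$;
\item an $L$-pass algorithm with $B$ bits, if $W=1$ and $m\ge100L^3B$.
\end{enumerate}
\end{proposition}

The second part is the standard round elimination bound for tree pointer jumping \citep{ccm}. The first adapts the indistinguishable decompositions of \citet{cpw} to trees and to random inputs. As in their work, the word $w$ keeps earlier positions from following the pointers in advance. In our reduction, the attention query plays this role.

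Combining the two propositions gives the lower bounds.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $1/n\le\varepsilon\le1/2$, $B\ge\max\{2,\log n\}$ and $T=\log(1/\varepsilon)/\log B$. If a randomized $L$-layer network with $B$-bit summaries computes $\Att$ within $\varepsilon$, then $T\le CL^2\kappa_L$. If an $L$-pass algorithm with $B$ bits does so, then $T\le CL\kappa_L$, and $T\le CL$ when $\alpha>2$.
\end{proposition}

\paragraph{Intermediate tokens.}
States are unrestricted in Definition~\ref{def:summary}, so position $n$ can simulate the generation of a further token with $L$ further layers. A network that generates $t$ tokens before answering therefore obeys the same bound with $L(t+1)$ in place of $L$.

\section{Simulating Entmax with Softmax}\label{sec:upper}

We next show that a softmax transformer can search for the threshold at the rates in Theorem~\ref{thm:main}.

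\begin{proposition}[Upper bounds]\label{prop:upper}
Let $1/n\le\varepsilon\le1/2$, let $b$ be an integer with $C\le b\le n$, and put $T_b=1+\log(1/\varepsilon)/\log b$. A randomized softmax transformer of size $O(b\log^7n)$ computes $\Att$ within $\varepsilon$ with depth
\[
\log_sT_b+O(1)\quad(\alpha<2),\qquad O(T_b^{1/2})\quad(\alpha=2),\qquad O(T_b)\quad(\alpha>2).
\]
An algorithm with $O(b\log^8n)$ bits does so with the same number of passes.
\end{proposition}

For Theorem~\ref{thm:main}, take $b=\lfloor cB/\log^8n\rfloor$, which is at least $B^{1/10}$ for large $n$.

The proof has two ingredients. A truncated power is close to a short sum of Gaussians, so softmax heads can evaluate $G$ and $F$ at chosen points. Random sampling then gives, in three layers, a bracket on which the root-finding problem is well conditioned, with constants independent of $n$. From there, polynomial interpolation converges with order $s$ when $\alpha<2$. By Proposition~\ref{prop:lower}, \textbf{no small-memory method has a higher order of convergence in the worst case}.

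\section{Simulating Softmax with Entmax}\label{sec:converse}

A transformer \emph{simulates} another if, for all choices of its own rounding errors, its states contain those of the other under some admissible rounding errors.

\begin{proposition}[Two entmax layers per softmax layer]\label{prop:converse}
Let $\alpha>1$ and let $r\ge1$ be an integer. Every softmax transformer of depth $L$, size $B$ and precision $p$ is simulated by an $\alpha$-entmax transformer of depth $2L$, size $O(B^{r+3}2^{3p/r})$ and precision $O(p)$. The constants depend on $\alpha$ and $r$.
\end{proposition}

The exponential is a mixture of shifted truncated powers. Entmax heads at different temperatures supply the shifts, and a quadrature rule of order $r$ combines them.

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
For the first part, apply Proposition~\ref{prop:converse} and let $r$ grow slowly enough with $n$. For the second, one entmax head computes $\Att$ within $1/n$, using an extra coordinate to give the start symbol a very low score. The proof of Proposition~\ref{prop:lower} uses only the sign of $\Att$, on inputs with $|\Att|>\varepsilon$. Take $\varepsilon=1/n$ and apply Proposition~\ref{prop:summary}.
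\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Sparse transformations.}
\citet{martins} show that Fenchel-Young estimation in a sparse family depends on the data only through finitely many moments. Our results concern evaluation of the prediction map, and show that it has no comparably short summary of a part of its domain. \citet{adasplash} evaluate entmax attention by a combination of Halley's method and bisection, which revisits the keys at each iteration. Theorem~\ref{thm:main} shows that a growing number of visits is necessary in the worst case. \citet{vasylenko} compare the dispersion of entmax and softmax weights over long contexts. We know of no earlier separation between an entmax head and deep softmax networks. Attention that reads only a limited selection of tokens is also called sparse. That is a different mechanism, and it can be weaker than full attention \citep{ye}.

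\paragraph{Lower bounds for transformers.}
\citet{sanford} used communication complexity to bound the size of one layer. \citet{cpw} gave the first unconditional polynomial bound for causal transformers of any constant depth $L$, namely $n^{2^{-4L}}$, for a function composition task. Proposition~\ref{prop:tree} follows their induction, including the observation that the last position's next query does not depend on a table it has not yet seen. Their doubly exponential parameters would give neither the leading constant for $\alpha<2$ nor a power of $\log n$ for $\alpha\ge2$, which is why we work on a tree.

\paragraph{Streaming algorithms.}
Trade-offs between passes and memory are known for selection \citep{munro,ccm} and for low-dimensional linear programming \citep{chan,guha}. The latter is close to the exact sparsemax problem. Here the number of passes is governed by the accuracy and by $\alpha$. Narrowing a search by random sampling goes back to \citet{floyd}. \citet{streaming} study a different problem, the compression of keys and values for softmax queries that arrive later.

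\section{Conclusions and Future Work}

The normalization step of sparse attention can perform a sequential search. As a result, one entmax head is beyond the reach of small causal softmax transformers of any fixed depth, while softmax is within the reach of entmax. We determined the number of softmax layers needed to first order for $1<\alpha<2$, and the number of passes up to constant factors for all $\alpha>1$.

Our bounds on the number of layers do not match for $\alpha\ge2$. For sparsemax, the exponent of $T$ lies between $1/3$ and $1/2$. The upper bounds use randomness, and we do not know whether it is needed. The lower bound for layers uses the causal mask and says nothing about encoders. Finally, the separation is a worst-case statement that needs the accuracy to improve with $n$: at fixed accuracy, Proposition~\ref{prop:upper} gives constant depth. Whether trained networks make use of this power is an open empirical question.

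\appendix

\section{Proofs for causal networks}

\begin{proof}[Proof of Proposition~\ref{prop:summary}]
Fix a head and a position $i$, with scores $f_j$ and values $\mathsf v_j$. Following \citet{milakov}, start from $\lambda_0=f_0$ and $o_0=\mathsf v_0$, and put
\[
\lambda_j=\log(e^{\lambda_{j-1}}+e^{f_j}),\qquad o_j=o_{j-1}+\frac{\mathsf v_j-o_{j-1}}{1+e^{\lambda_{j-1}-f_j}}.
\]
Then $o_i$ is the exact result. Now round both quantities at each step to multiples of $\xi=2^{-p}/(2(n+1)^2)$. The first update is $1$-Lipschitz in $\lambda_{j-1}$, so the error in $\lambda_j$ is at most $(n+1)\xi$. The second is a convex combination whose weight is $\frac14$-Lipschitz in $\lambda_{j-1}$. Each step thus adds at most $(n+1)\xi/2+\xi$ to the error in $o_j$, and the final error is at most $2^{-p}$. The rounded pairs $(\lambda_j,o_j)$ of the $H$ heads form the summary at the cut $j$. They take $O(HDp)$ bits.
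\end{proof}

\section{Proofs for the lower bounds}

\subsection{Proof of Proposition~\ref{prop:encoding}}

We first show how to move one score with almost no effect at a distance.

\begin{lemma}\label{lem:gadget}
For $M\ge4$ and $y\in[1,3]$, there is a multiset $A(y)$ of $M$ numbers in $[-3M^2,3]$ such that $\Phi_y(\xi):=\sum_{a\in A(y)}[a-\xi]_+^s$ satisfies
\begin{enumerate}
\item[(i)] $\Phi_y(\xi)=(y-\xi)^s$ for $|\xi|\le1$;
\item[(ii)] $|\Phi_y(\xi)-\Phi_{y'}(\xi)|\le C2^{-M}|\xi|^s$ for $|\xi|\ge12M^2$ and all $y'\in[1,3]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi=\pi/M$ and $K=3/(1-\cos\psi)\le3M^2/2$. Choose $\varphi\in[0,\psi)$ with $K(\cos\varphi-\cos\psi)=y$, and let
\[
A(y)=\{K(\cos(\varphi+2l\psi)-\cos\psi):0\le l<M\}.
\]
The element with $l=0$ is $y$. For $l\ge1$ we have $\cos(\varphi+2l\psi)\le\cos(2\psi-\varphi)\le2\cos\psi-\cos\varphi$, by concavity of the cosine on $[0,\pi/2]$. All other elements are therefore at most $-y$, which gives (i).

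The average of a trigonometric polynomial of degree less than $M$ over $M$ equally spaced angles is its constant term. Hence $\sum_{a\in A(y)}a^r$ does not depend on $y$ for $r<M$. For $\xi\le-12M^2$,
\[
\Phi_y(\xi)=|\xi|^s\sum_{r\ge0}\binom sr\sum_{a\in A(y)}(a/|\xi|)^r .
\]
The binomial coefficients are bounded and $|a/\xi|\le1/4$, so the terms with $r\ge M$ total at most $CM4^{-M}|\xi|^s$. For $\xi\ge12M^2$ we have $\Phi_y(\xi)=0$. This proves (ii).
\end{proof}

\paragraph{Geometry.}
Let $Q=(CM^2mn_0)^{1/s_-}$ with $C$ large. Define scales by $\gamma_1=1/Q$ and $\gamma_{j+1}=\gamma_j^{s_+}/Q$, so that $\gamma_{L+1}=Q^{-\kappa_L}$. Then
\begin{equation}\label{eq:scales}
n_0(3\gamma_1)^s\le1,\qquad12M^2\gamma_1\le1,\qquad\rho_j:=36M^2m\gamma_{j+1}\le\gamma_j/2 .
\end{equation}
The root has center $0$. If $u$ has level $j$ and center $c_u$, its child $ui$ has center $c_{ui}=c_u+24M^2i\gamma_{j+1}$. The \emph{zone} of $u$ is the open interval of radius $12M^2\gamma_j$ around $c_u$. The zones of the children of $u$ are disjoint and lie in $J_u:=[c_u,c_u+\rho_j]$, which lies in the zone of $u$.

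An internal node $u$ of level $j$ contributes the scores $c_u+\gamma_jA(y)$ with value $0$, for a parameter $y$ chosen below. A leaf $u$ with label $z$ contributes the scores $c_u+\gamma_{L+1}A(3)$ with value $z$, and the scores $c_u+\gamma_{L+1}A(1)$ with value $-z$. The scores of each node lie in its zone, and all of them are at most $3\gamma_1$. By \eqref{eq:scales}, we can give the anchor a score in $[0,1]$ such that $G(0)=1$ when every parameter equals $2$. The anchor has value $0$.

Let $c_0>0$ be the minimum of $(3-\xi)^s-(2-\xi)^s$ and $(2-\xi)^s-(1-\xi)^s$ over $\xi\in[0,\frac12]$. For any choice of parameters, and any $u$ of level $j\le L$,
\begin{equation}\label{eq:osc}
\max_{J_u}G-\min_{J_u}G\le C'n_0\rho_j^{s_-}\le c_0\gamma_j^s .
\end{equation}
The first inequality is H\"older continuity. The second follows from $s_+s_-=s$ and the choice of $Q$.

\paragraph{Choice of the parameters.}
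We define $y(u,i)$, the parameter that $u$ uses when its pointer is $i$, from the root downwards. Let $G_u$ be the function $G$ obtained when each strict ancestor of $u$ uses the parameter that points towards $u$, and all other internal nodes use $2$. We maintain $G_u(c_u)=1$, which holds at the root.

Let $u$ have level $j\le L$, and put $\xi=(c_{ui}-c_u)/\gamma_j\in[0,\frac12]$. By Lemma~\ref{lem:gadget}(i),
\[
G_{ui}(c_{ui})=G_u(c_{ui})+\gamma_j^s\bigl((y(u,i)-\xi)^s-(2-\xi)^s\bigr).
\]
By \eqref{eq:osc}, $|G_u(c_{ui})-1|\le c_0\gamma_j^s$. The intermediate value theorem gives $y(u,i)\in[1,3]$ with $G_{ui}(c_{ui})=1$.

\paragraph{Reading the answer.}
Given an instance, let $u$ be the leaf reached and take $\tau=c_u$. This point lies outside the zone of every node off the path, and within distance $1$ of its center. By Lemma~\ref{lem:gadget}(ii), each internal node off the path contributes at most $C2^{-M}$ to $|G(\tau)-G_u(\tau)|$. Likewise, each leaf other than $u$ contributes at most $C2^{-M}$ to $|F(\tau)|$. The leaf $u$ contributes its label times $g:=(3^s-1)\gamma_{L+1}^s$. This proves \eqref{eq:encoding} and the bound on $g$.

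\paragraph{The case $\alpha>2$.}
Now $s<1$. Repeat the pairs of each node of level $j$ exactly $\mu_j=m^{L+1-j}$ times. Take $\gamma_j=n_0^{-1/s}Q^{-j}$ with $Q=(LMm)^C$, where $C$ is large enough that \eqref{eq:scales} holds and $Q^{1-s}\ge m$. A parameter now has $\mu_j$ times its former effect, so it suffices to bound the oscillation of $G$ on $J_u$ by $c_0\mu_j\gamma_j^s$.

A subtree rooted at level $l$ has at most $4LM\mu_l$ scores. The anchor and each score of a strict descendant of $u$ contribute at most $\rho_j^s$ to the oscillation. Every other score belongs, for some $l\le j$, to the node of level $l$ on the path to $u$ or to the subtree of a sibling of that node. There are at most $4LMm\mu_l$ such scores. Each is at distance at least $\gamma_l/2$ from $J_u$, and so contributes at most $C\gamma_l^{s-1}\rho_j$. Since $\mu_l\gamma_l^{s-1}\le\mu_j\gamma_j^{s-1}$, the oscillation is at most
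\[
CL^2Mm\,(\rho_j/\gamma_j)^s\,\mu_j\gamma_j^s .
\]
As $\rho_j/\gamma_j=36M^2m/Q$, this is at most $c_0\mu_j\gamma_j^s$ when the exponent in $Q$ is large. The rest of the proof is unchanged, and now $g\ge(LMm)^{-CL}$. \qed

\subsection{Proof of Proposition~\ref{prop:tree}}

By averaging, we may assume that the network or algorithm is deterministic. We use the following consequence of Pinsker's inequality and the chain rule. If a table $z$ has independent uniform entries, $X$ is any random variable, and $\mu_u$ is the law of $z(u)$ given $X$, then
\begin{equation}\label{eq:pinsker}
\E\sum_u\TV(\mu_u,\unif)^2\le\tfrac12I(z;X).
\end{equation}

\paragraph{Networks: the invariant.}
Let $\delta=1/(20L)$ and $t=m/\delta^2$. For $r=0,\dots,L$ we construct a random \emph{record} $\mathcal R_r$, jointly distributed with $z_{>r}=(z_{r+1},\dots,z_{L+1})$. It contains $t$ versions $z_j^1,\dots,z_j^t$ of each table with $j\le r$. For $a\in[t]^r$, write $z^a=(z_1^{a_1},\dots,z_r^{a_r})$. Let $\pi_r$ be the law, given $\mathcal R_r$, of the node $u_{r+1}$ determined by $z^a$ and $w$, for independent uniform $a$ and $w$. We maintain four properties.
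\begin{enumerate}
\item[(a)] For each $a$, the tuple $(z^a,z_{>r})$ is uniformly distributed.
\item[(b)] For each $a$ and $w$, the state of the last position after $r$ layers on the input $(z^a,z_{>r},w)$ is almost surely a function of $\mathcal R_r$.
\item[(c)] $I(\mathcal R_r;z_{>r})\le\delta^2|U_{r+1}|$.
\item[(d)] $\E\,\TV(\pi_r,\unif)\le2r\delta$.
\end{enumerate}
The empty record works for $r=0$.

\paragraph{Networks: the inductive step.}
Let $r<L$ and $Y=z_{>r+1}$. Given $(\mathcal R_r,Y)$, draw $Z=(z_{r+1}^1,\dots,z_{r+1}^t)$ independently from the conditional law of $z_{r+1}$. Each triple $(\mathcal R_r,z_{r+1}^i,Y)$ has the law of $(\mathcal R_r,z_{r+1},Y)$, which gives (a).

Cut the sequence at the end of block $r+2$. The states before the cut depend only on $Y$. The record $\mathcal R_{r+1}$ consists of $\mathcal R_r$, $Z$, and the following summaries at this cut.
\begin{itemize}
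\item For each $j\le r+1$ and each $(a_j,\dots,a_{r+1})$, the summaries for all positions of block $j$ in all layers. By causality, they do not depend on $a_1,\dots,a_{j-1}$ or on $w$.
\item For each $a\in[t]^r$ and each $w$, the summary for the last position in layer $r+1$. By (b), it does not depend on $a_{r+1}$.
\end{itemize}
By induction over the layers, the tables and the summaries of the first kind determine all states in blocks $r+1,\dots,1$. Together with (b) and the summaries of the second kind, they determine the last state after $r+1$ layers. So (b) holds for $r+1$.

For (c), conditional independence of the versions gives
\[
I(\mathcal R_r,Z;Y)\le I(\mathcal R_r;Y)+t\,I(z_{r+1};Y\mid\mathcal R_r)\le t\,I(\mathcal R_r;z_{>r})\le m|U_{r+1}|=\frac{|U_{r+2}|}W .
\]
The middle step uses $I(z_{r+1};Y\mid\mathcal R_r)\le I(z_{r+1};\mathcal R_r,Y)=I(z_{r+1};\mathcal R_r\mid Y)$, which holds because $z_{r+1}$ and $Y$ are independent. Since $t/(mW)=1/(\delta^2W)\le\frac12$ and $W^L\le m$, the number of bits in the summaries is at most
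\[
MLB\sum_{j=1}^{r+1}|U_j|\,t^{r+2-j}+Bt^rW^L\le\Bigl(\frac{2MLB}{\delta^2W}+\frac BW\Bigr)|U_{r+2}| .
\]
Thus $I(\mathcal R_{r+1};Y)\le4MLB\,|U_{r+2}|/(\delta^2W)\le\delta^2|U_{r+2}|$.

For (d), take $u\in U_{r+1}$. Let $\nu_u$ be the empirical law of $z_{r+1}^1(u),\dots,z_{r+1}^t(u)$, and let $\mu_u$ be the law of $z_{r+1}(u)$ given $(\mathcal R_r,Y)$. We have $\pi_{r+1}(u,i,w')=\pi_r(u)\nu_u(i)/W$, so
\[
\TV(\pi_{r+1},\unif)\le\TV(\pi_r,\unif)+\frac1{|U_{r+1}|}\sum_u\TV(\nu_u,\unif).
\]
By Cauchy-Schwarz, $\E\,\TV(\nu_u,\mu_u)\le\frac12\sqrt{m/t}\le\delta$. By \eqref{eq:pinsker} and (c), the average of $\E\,\TV(\mu_u,\unif)$ over $u$ is at most $\delta$. This gives (d).

\paragraph{Networks: conclusion.}
Draw $a\in[t]^L$ and $w$ uniformly and independently of everything else. By (a), the instance $(z^a,z_{L+1},w)$ is uniform. By (b), both the output and the leaf reached are functions of $(\mathcal R_L,a,w)$. Let $\mu_u$ now be the law of the label $z_{L+1}(u)$ given $\mathcal R_L$. The probability of success is at most
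\[
\frac12+\E\sum_u\pi_L(u)\TV(\mu_u,\unif)\le\frac12+\delta+L\delta\le\frac35,
\]
by \eqref{eq:pinsker}, (c), (d), and $\TV(\mu_u,\unif)\le\frac12$.

\paragraph{Passes.}
Let $S_\ell$ be the memory after pass $\ell$, and let $i_r=z_r(u_r)$. Let $e_r$ be the expected distance from uniform of the law of $i_r$ given $(i_{<r},S_{<r},z_{>r})$. Then $e_1=0$, and the probability of success is at most $\frac12+e_{L+1}$.

Let $\Pi$ consist of $S_{<r}$ and the memory contents at the end of block $r+1$ in the first $r$ passes. It has at most $2rB$ bits. It is the transcript of a protocol between a holder of $z_{\le r}$ and a holder of $z_{>r}$, so these two tuples are independent given $\Pi$. For $u\in U_{r+1}$, let $\phi(u)$ be the distance from uniform of the law of $z_{r+1}(u)$ given $(\Pi,z_{>r+1})$. Since $(i_{\le r},S_{\le r})$ is a function of $(\Pi,z_{\le r})$, convexity gives $e_{r+1}\le\E\,\phi(u_r,i_r)$.

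The transcript $\Pi$ is a function of $(S_{<r},z_{>r})$. The numbers $\phi(u_r,i)$, $i\in[m]$, are therefore determined by the variables on which $e_r$ conditions. By Cauchy-Schwarz and \eqref{eq:pinsker},
\[
e_{r+1}\le e_r+\frac1m\E\sum_{i=1}^m\phi(u_r,i)\le e_r+\sqrt{rB/m}.
\]
Hence $e_{L+1}\le L\sqrt{LB/m}\le1/10$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Since $T\le2B$, the claims are trivial if $\kappa_L>B$. Assume $L<\kappa_L\le B$, and take $M=B^{C_1}$ for a large integer $C_1$.

\paragraph{Networks.}
Let $W=10^6ML^5B$ and $m=W^L$. Deleting the $[W]$-coordinates of a node gives a node of the $m$-ary tree. Give each node the pairs that Proposition~\ref{prop:encoding} assigns to its image, using its own pointer or label. Each pair becomes a token in the block of that level.

Let $\bar w_j\in\{0,\dots,W^j-1\}$ encode $(w_1,\dots,w_j)$, with $\bar w_0=0$. For $u\in U_j$, let $\bar u$ encode its $[W]$-coordinates in the same way. The last token carries the anchor and the query
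\[
q_n=(1,\bar w_1,\bar w_1^2,\dots,\bar w_L,\bar w_L^2,0,\dots,0).
\]
All other queries are zero. For a pair $(x,v)$ of a node $u\in U_j$, choose a key, independent of $w$, such that
\[
q_n^\top k=sx-\lceil3s\rceil(\bar w_{j-1}-\bar u)^2,
\]
with $sx$ rounded to a multiple of $2^{-d}$. The anchor's score is rounded in the same way. Pad the start of the sequence with tokens for which $q_n^\top k=-\lceil3s\rceil$.

For $\tau\ge0$, only the anchor and the nodes that agree with $w$ contribute to $G$ and $F$. These nodes form an instance with $W=1$ and the same answer. By \eqref{eq:residual} and \eqref{eq:encoding},
\begin{equation}\label{eq:final}
|\Att-g\cdot\mathrm{answer}|\le Cn_0(2^{-M}+n^{-s_-}),
\end{equation}
where the last term accounts for the rounding.

The number of tokens before padding, the entries of the keys and query, and $n_0$ are all at most $B^{O(C_1L^2)}$. Also $g\ge B^{-O(C_1L^2\kappa_L)}$. Since $L^2\kappa_L\log B\le B^4$, we can fix $C_1$ so that $Cn_02^{-M}\le g/4$.

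Suppose that $T>C_2L^2\kappa_L$ with $C_2$ large. Then $n\ge1/\varepsilon>B^{C_2L^2\kappa_L}$. It follows that $2L+1\le d$, that the construction fits Definition~\ref{def:att}, that the right side of \eqref{eq:final} is at most $g/2$, and that $\varepsilon<g/2$. So $|\Att|>\varepsilon$, and the sign of $\Att$ is the answer. The network then solves the tree problem with probability $2/3$, contradicting Proposition~\ref{prop:tree}.

\paragraph{Passes.}
Take $W=1$ and $m=100L^3B$, so that the query is fixed. Now $n_0\le B^{O(C_1L)}$ and $g\ge B^{-O(C_1L\kappa_L)}$. If $\alpha>2$, the encoding with repetitions gives $g\ge B^{-O(C_1L)}$. The same argument gives both bounds. \qed

\section{Proofs for simulating entmax with softmax}

\subsection{Evaluating and sampling}

The next lemma uses the trapezoidal approximation of negative powers by exponential sums \citep{beylkin}.

\begin{lemma}\label{lem:gauss}
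For $\Lambda\ge2$, the function $[u]_+^s$ is within $e^{-\Lambda}$ on $[-1,1]$ of a sum of $O(\Lambda^2)$ terms $c_l\exp(-\lambda_lu^2+\beta_lu)$, where $|c_l|\le e^{O(\Lambda)}$, $0\le\lambda_l\le e^{O(\Lambda)}$ and $|\beta_l|\le1$.
\end{lemma}

\begin{proof}
Fix an even integer $r>s$. For $u\ne0$ we have $[u]_+^s=\frac12\sum_{a\in\{r,r+1\}}u^a|u|^{s-a}$. Fix $a$ and put $\zeta=(a-s)/2>0$. For $h\le1$, Poisson summation and the bound $|\Gamma(\zeta+iy)|\le Ce^{-|y|}$ give
\[
h\sum_{l\in\mathbb Z}\exp(\zeta lh-u^2e^{lh})=\sum_{k\in\mathbb Z}\Gamma\bigl(\zeta-\tfrac{2\pi ik}h\bigr)|u|^{-2\zeta+4\pi ik/h}=|u|^{s-a}\bigl(\Gamma(\zeta)+O(e^{-1/h})\bigr).
\]
Multiply by $u^a/\Gamma(\zeta)$. The terms with $lh<-Y$ total $O(e^{-\zeta Y})$. Since $|u|^a\exp(-u^2e^y)\le Ce^{-ay/2}$, the terms with $lh>Y$ total $O(e^{-sY/2})$. Take $1/h=Y=C\Lambda$ and discard both tails. Finally, replace $u^a$ by $((e^{\beta u}-1)/\beta)^a=u^a+O(\beta)$, with $\beta=e^{-C'\Lambda}$, and expand. The bound extends to $u=0$ by continuity.
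\end{proof}

Only position $n$ will update its state. The scores $x_j$ lie on the grid $4^{-d}s^{-1}\mathbb Z$. Let $X=n^{O(1)}$ be a grid point that exceeds every possible $|x_j|$ by at least $2$. A head can use any quadratic polynomial in $x_j$ as its score, by taking $(1,k_j,k_j\otimes k_j)$ as key. All heads below have dimension $O(\log^2n)$ and precision $O(\log n)$.

\paragraph{Evaluation.}
Let $|\tau|\le2X$ and $\eta=n^{-C}$, for any fixed $C$. Then $O(\log^2n)$ heads give $G(\tau)$ and $F(\tau)$ within $\eta$. To see this, apply Lemma~\ref{lem:gauss} to $u_j=(x_j-\tau)/(3X)$ with $\Lambda=O(\log n)$, and use one head for each term. Token $j$ has score $f_j=-\lambda_lu_j^2+\beta_lu_j\le1$ and value $(0,1,v_j)$. The start symbol has score $0$ and value $(1,0,0)$. The first coordinate of the result is at least $1/(1+3n)$, and dividing by it recovers $\sum_je^{f_j}(1,v_j)$.

\paragraph{Sampling.}
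Let $A\subseteq[n]$ be fixed, and let $\tau\in[-X,X]$ be the midpoint of two grid points. Consider a head with scores $-n^C(x_j-\tau)^2$ on $A$, much lower scores elsewhere, and values $2^{-d}k_j$. Up to a negligible error, it averages the keys of the tokens in $A$ whose scores are nearest to $\tau$. If those tokens share one score, we recover it exactly by multiplying by $q_n/s$ and rounding to the grid. In other cases we get some point of $[-X,X]$, which does no harm. We call the resulting points \emph{samples}.

For each $l\in[d+1]$, draw $Cb\log n$ sets $A$ that contain each position independently with probability $2^{-l}$. Rank the tokens by decreasing score, breaking ties by position. Let $Y'\subseteq Y$ be nonempty intervals of ranks with $|Y'|\ge|Y|/b$. If $2^{-l}\in[\frac1{4|Y|},\frac1{2|Y|}]$, then with probability at least $1/(8b)$ the set $A$ meets $Y$ in exactly one token and that token is in $Y'$. By a union bound over at most $n^4$ pairs, with probability at least $2/3$ every such pair has such a set. We assume this from now on. Using one head for each set, we obtain the following.
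\begin{enumerate}
\item[(S1)] With $\tau=X$, the samples include, for every $R\in[n]$, a score whose rank lies in $(R/2,R]$.
\item[(S2)] Let an open interval contain $N$ scores, and let $\tau$ be the midpoint of its extreme grid points. Then any open subinterval without samples contains at most $N/b$ scores.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:upper}}

Take $\eta\le\varepsilon/4$. Whenever a computed value of $G$ is within $\varepsilon/2$ of $1$, we stop and output the computed value of $F$ at that point. This is correct by \eqref{eq:residual}. Until then, each evaluated point has $|G(\tau)-1|\ge\varepsilon/4$, and we know on which side of $\tau^\star$ it lies.

\paragraph{A well-conditioned bracket.}
The first layer samples as in (S1), and the second evaluates $G$ at the samples. Let $a$ be the largest sample below $\tau^\star$, or $-\infty$ if there is none. Let $a'$ be the smallest sample above $\tau^\star$; it exists because the top score is a sample. Put $R=|\{j:x_j\ge a'\}|$ and $R'=|\{j:x_j>a\}|$. By (S1), some sample has rank in $(R'/2,R']$. It exceeds $a$, so it is at least $a'$. Hence $R'<2R$.

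We have $R(a'-\tau^\star)^s\le1$ and $\varepsilon/4\le1-G(a')\le Cn(a'-\tau^\star)^{s_-}$. So $n^{-C}\le a'-\tau^\star\le1$. The third layer evaluates $G$ at $a'-(1+1/b)^{-i}$ for $0\le i\le Cb\log n$. This gives $\Delta\ge n^{-C}$ such that
\[
\tau^\star\in J_0:=[a'-(1+1/b)\Delta,\ a'-\Delta]\cap[a,\infty).
\]
On $J_0$, fewer than $2R$ terms of $G$ are nonzero, and $R\Delta^s\le1$. For $\tau\in J_0$ we claim that
\begin{align}
|G(\tau)-1|&\le C\bigl(|\tau-\tau^\star|/\Delta\bigr)^{s_-},\label{eq:up}\\
|G(\tau)-1|&\ge R\Delta^{s-1}|\tau-\tau^\star|\qquad\text{if }s\ge1.\label{eq:down}
\end{align}
Inequality \eqref{eq:down} comes from the $R$ scores that are at least $a'$. For $s<1$, \eqref{eq:up} follows from $|G(\tau)-1|\le2R|\tau-\tau^\star|^s$. For $s\ge1$, it follows from the bound, valid almost everywhere on $J_0$,
\[
|G'(\tau)|\le\frac s\Delta\sum_{j:\,x_j>a}\bigl([x_j-\tau^\star]_++\Delta\bigr)^s\le\frac{s2^s}\Delta(1+2R\Delta^s)\le\frac C\Delta .
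\]

We now maintain an interval $J\subseteq J_0$ that contains $\tau^\star$ and has length at most $\theta\Delta$, starting from $\theta=1/b$. By \eqref{eq:up}, one more evaluation finishes the computation once $\theta\le\theta_\star:=c\varepsilon^{1/s_-}$. We take $\eta\le(c\theta_\star\Delta)^{s_+}$, which a fixed power of $1/n$ achieves.

\paragraph{The case $\alpha>2$.}
Evaluating $G$ at $b+1$ equally spaced points of $J$ divides $\theta$ by $b$. So $O(T_b)$ layers suffice.

\medskip
In the other two cases, we compute a function $\widehat G$ with $|\widehat G-G|\le E$ on an interval containing $\tau^\star$. A minimizer $\tau'$ of $|\widehat G-1|$ on that interval has $|G(\tau')-1|\le2E$. By \eqref{eq:down},
\begin{equation}\label{eq:step}
|\tau'-\tau^\star|\le2E/(R\Delta^{s-1}).
\end{equation}

\paragraph{The case $\alpha<2$.}
Let $r=\lceil s\rceil-1$. The $r$th derivative of $[x-\tau]_+^s$ is H\"older continuous with exponent $s-r$. By Taylor's theorem, $G$ is within $CR(\theta\Delta)^s$ of a polynomial of degree $r$ on $J$. Interpolating the computed values at $r+1$ equally spaced points therefore gives $E\le CR(\theta\Delta)^s$. By \eqref{eq:step}, one layer replaces $\theta$ by $C\theta^s$, where we may take $C\ge1$.

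Each layer thus raises $C^{1/(s-1)}\theta$ to the power $s$. This quantity starts below $b^{-1/2}$ when $b$ is large. After $l$ layers we have $\theta\le b^{-s^l/2}$, so $\log_sT_b+O(1)$ layers suffice.

\paragraph{The case $\alpha=2$.}
Before stage $l\ge1$, the interior of $J$ contains at most $Rb^{1-l}$ scores. This holds for $l=1$ because $R'-R<R$. In two layers, sample as in (S2) and evaluate $G$ at the samples in $J$ and at the endpoints of $J$. We obtain a subinterval containing $\tau^\star$ with at most $Rb^{-l}$ scores in its interior. All other terms of $G$ are affine there, so the chord through the computed endpoint values has $E\le Rb^{-l}\theta\Delta+\eta$.

By \eqref{eq:step}, we can shrink this subinterval further and replace $\theta$ by $\max\{Cb^{-l}\theta,\theta_\star\}$. For large $b$, after $l$ stages we have $\theta\le\max\{b^{-l^2/2},\theta_\star\}$. So $O(T_b^{1/2})$ stages suffice.

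\paragraph{Size and passes.}
Each layer uses $O(b\log^2n)$ sampling heads or evaluates $G$ and $F$ at $O(b\log^2n)$ points. It has $O(b\log^4n)$ heads, and the size is $O(b\log^7n)$. The keys and values depend only on the individual tokens, their positions, and the random sets. By Proposition~\ref{prop:summary}, each layer can be evaluated in one pass. There are $O(\log n)$ layers, so storing the results of all heads takes $O(b\log^8n)$ bits. \qed

\section{Proofs for simulating softmax with entmax}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Constants may now depend on $r$, and we may assume that $p$ exceeds a large constant. Fix a softmax head and a position $i$, with keys $\mathsf k_j$, values $\mathsf v_j$ and scores $f_j$.

\emph{First layer.} Use an entmax head with scores $f_j$ and values $2^{-p}\mathsf k_j$. Every score in its support is within $s$ of the maximum. Taking the inner product of the result with the query therefore gives a number $\mu$ such that $y_j:=f_j-\mu$ satisfies $-s-2\le\max_jy_j\le0$. The term of the start symbol is known. It remains to compute $\sum_{j=1}^ie^{y_j}(1,\mathsf v_j)$ within $c2^{-p}$.

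\emph{Second layer.} For $\lambda\in(0,1]$, use a head with score $s\lambda y_j$ for $j\ge1$ and score $s\lambda$ for the start symbol. The weight of token $j$ is $\lambda^s[y_j-\tau]_+^s$, where $\tau=\tau(\lambda)\le0$ solves
\[
(1-\tau)^s\Bigl(1+\sum_{j=1}^i\Bigl[1-\frac{1-y_j}{1-\tau}\Bigr]_+^s\Bigr)=\lambda^{-s}.
\]
We have $\tau(1)=0$. The second factor lies in $[1,n+1]$ and does not decrease as $\tau$ decreases. Hence $1-\tau\ge(n+1)^{-1/s}/\lambda$, and dividing $\lambda$ by $1+\xi$ multiplies $1-\tau$ by at most $1+\xi$.

Let $h=2^{-3p/r}$ and $\xi=ch/p$. A geometric grid of $O(p^2/h)$ values of $\lambda$ gives thresholds that cross $[-3p-3r,0]$ in steps of at most $h$. Each threshold can be recovered from the weight of the start symbol, which is $(\lambda(1-\tau))^s\ge1/(n+1)$. We select thresholds $0=\tau_0>\tau_1>\cdots$ with gaps between $h/2$ and $3h$.

As values, use the indicator of the start symbol and, for $j\ge1$, the products of $(1,\mathsf v_j)$ with the monomials of degree at most $r$ in $2^{-p}\mathsf k_j$. Since $(y_j-\tau_l)^r$ is a known polynomial in $\mathsf k_j$, position $i$ obtains the sums
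\begin{equation}\label{eq:sums}
\sum_{j=1}^i[y_j-\tau_l]_+^{s+r}(1,\mathsf v_j).
\end{equation}

\emph{Quadrature.} For $y\le0$,
\[
\Gamma(s+r+1)\,e^y=\int_{-\infty}^0e^\tau[y-\tau]_+^{s+r}\,d\tau .
\]
The part below $-3p$ is $O(2^{-3p})$. Cover $[-3p,0]$ by the intervals $[\tau_{(k+1)r},\tau_{kr}]$. On each of them, replace $\tau\mapsto[y-\tau]_+^{s+r}$ by its interpolating polynomial at the $r+1$ selected thresholds. This function has $r$th derivative $O(p^s)$ there, and the gaps are comparable, so the error is $O(p^sh^r)$. Integrating gives coefficients $c_l=O(1)$, depending only on the thresholds, with
\[
\Bigl|e^y-\sum_lc_l[y-\tau_l]_+^{s+r}\Bigr|=O(p^s2^{-3p})\qquad\text{for all }y\le0 .
\]
Since $n\le2^p$, the same combination of the sums \eqref{eq:sums} has the required accuracy.

In carrying this out, we use the computed thresholds as interpolation nodes. Every step amplifies rounding errors by at most $2^{O(p)}$, so precision $O(p)$ suffices. There are $O(Hp^2/h)$ heads of dimension $O(D^{r+1})$, which gives the stated size.
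\end{proof}

\end{document}
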